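# A SHORT PROOF OF THE INTEGRALITY THEOREM FOR MULTICOMMODITY FLOWS WITH A BIPARTITE FAMILY OF ANTICLIQUES

Claude

*Autonomous unpublished manuscript*

We give a short proof of the following known theorem. The maximum multicommodity flow problem in an undirected network has an integer optimal solution if the anticliques of the flow scheme split into two families of disjoint sets and the capacities are integers with an even sum at each nonterminal vertex. The proof consists of one application of Menger's theorem and an elementary exchange argument.

**1.** Let $G=(V,E)$ and $H=(T,U)$ be finite undirected loopless graphs, $T\subseteq V$, and let $c\colon E\to\mathbf R_+$. We call $H$ the *flow scheme* and its vertices *terminals*. Write $\mathcal L$ for the set of simple paths of $G$ whose ends are adjacent in $H$. A function $f\colon\mathcal L\to\mathbf R_+$ is an *admissible multiflow* if

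$$\sum(f(L): e\in L\in\mathcal L)\le c(e)\qquad\forall e\in E.$$

Its *value* is $\sum(f(L):L\in\mathcal L)$, and $v$ denotes the largest value of an admissible multiflow.

The set of edges with exactly one end in a vertex set $X$ is denoted by $\partial X$, and their total capacity by $c(\partial X)$. We call $c$ *intrinsically even* if it takes integer values and $c(\partial\{x\})$ is even for each $x\in V-T$. An *anticlique* of $H$ is an inclusion-maximal independent set. The family $\mathcal A$ of all anticliques is *bipartite* if it splits into subfamilies $\mathcal A_1,\mathcal A_2$, each made up of pairwise disjoint sets.

For intrinsically even $c$, the value $v$ is attained by an integer multiflow when $H$ has one edge [1], has two edges [2], or is complete [3], [4]. Karzanov and Lomonosov [5] obtained half-integer optima for integer $c$ and bipartite $\mathcal A$. These results are contained in the main theorem of Karzanov's note [6] (see also [7], [8]).

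THEOREM 1. *Let $\mathcal A$ be bipartite and $c$ intrinsically even. Then some admissible multiflow of value $v$ takes only integer values.*

The argument outlined in [6] derives a minimax formula from linear programming duality and then splits off edges, passing through a half-integer solution. The simplest earlier proof known to me is that of Frank, Karzanov, and Sebő [8]. It combines the locking theorem of [5], which is reproved there, with Edmonds' polymatroid intersection theorem.

The proof in §2 needs no polymatroids, submodular inequalities, or minimax formula for multiflows, and it does not assume the results of [2]–[5]. It quotes only *Menger's theorem*: given disjoint sets of sources and sinks in a finite multigraph, the largest number of edge-disjoint source–sink paths equals the least $|\partial Y|$ over vertex sets $Y$ containing all sources and no sink.

Several ingredients come from earlier work. The plan of first deciding how the terminals are used and then satisfying all anticliques at once is that of [8]. The Corollary in §2 is a special case of the locking theorem. The graph $\Gamma$ is a variant of the network used in [6, §4] to compute $v$. Switching two paths at a common vertex is a standard device [3], [7]. I have not met elsewhere the two steps that shorten the proof: moving two transition systems toward each other until they coincide, and reading all the systems to be merged from one directed decomposition of $\Gamma$.

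The proof also yields the minimax formula of [5], [6]. Call a family $\{X_A:A\in\mathcal A\}$ of subsets of $V$ *regular* if its members are pairwise disjoint, cover $T$, and satisfy $X_A\cap T\subseteq A$.

THEOREM 2. *If $\mathcal A$ is bipartite, then $v$ is the minimum of $\frac12\sum(c(\partial X_A):A\in\mathcal A)$ over all regular families.*

Sections 3 and 4 treat the resulting algorithm and Theorem 2. They are not needed for Theorem 1.

**2. Proof of Theorem 1.** Consider a loopless multigraph in which every vertex either has degree one (a *leaf*) or has even degree. A *transition system* partitions the edges at each nonleaf vertex into pairs, called the *transitions* at that vertex. Following the transitions decomposes the edge set into closed trails and open trails. Each leaf is an end of exactly one open trail, whose other end is another leaf; we say that these two leaves are *linked*. A system is *proper* for a family of sets of leaves if no member of the family contains two linked leaves.

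LEMMA. *Let each of $\mathcal C$ and $\mathcal D$ be a family of pairwise disjoint sets of leaves. If some transition system is proper for $\mathcal C$ and some is proper for $\mathcal D$, then some transition system is proper for both.*

PROOF. The four edges of two transitions at a vertex $x$ can be paired in two other ways. Passing to either of them is called a *switch*. We first show:

$(*)$ *If a system is proper for $\mathcal C$, then, for any two transitions at a vertex $x$, at least one of the two switches leaves it proper for $\mathcal C$.*

Remove the two transitions. Leave $x$ along each of the four edges, and follow the remaining transitions until reaching a leaf or returning to $x$ by another of the four edges. If a return occurs, then either no leaves or two leaves are reached. All other open trails are unaffected by a switch, so the linked pairs do not change.

Otherwise we reach four distinct leaves $p,q,r,s$, where $p$ is linked to $q$ and $r$ to $s$. One switch links $pr$ and $qs$, and the other links $ps$ and $qr$. Suppose both are improper. Then a member of $\mathcal C$ contains one of the pairs $pr,qs$, and a member of $\mathcal C$ contains one of $ps,qr$. These two pairs share a leaf, so the two members coincide. This member contains three of the four leaves, hence contains $pq$ or $rs$, a contradiction. This proves $(*)$, and the same holds for $\mathcal D$.

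Now choose $P$ proper for $\mathcal C$ and $Q$ proper for $\mathcal D$ with as many common transitions as possible. Suppose $P\ne Q$. Then at some vertex an edge $e$ is paired with $a$ in $P$ and with $b\ne a$ in $Q$. At this vertex,

$$P\text{ has transitions } ea,\ bb',\qquad Q\text{ has transitions } eb,\ aa'$$

for certain edges $a',b'$, and none of these four transitions is common to $P$ and $Q$. Apply $(*)$ to them. We obtain a system $P'$, proper for $\mathcal C$, that contains $eb$ or $ab$, and a system $Q'$, proper for $\mathcal D$, that contains $ea$ or $ab$.

If $P'$ contains $eb$, take the pair $(P',Q)$. If $Q'$ contains $ea$, take $(P,Q')$. In the remaining case both contain $ab$, and we take $(P',Q')$. In each case a common transition is gained and none is lost, contrary to the choice of $P$ and $Q$. Thus $P=Q$. ∎

COROLLARY. *Let $\mathcal C$ and $\mathcal D$ each consist of pairwise disjoint sets of leaves. If every single member of $\mathcal C\cup\mathcal D$ has a proper transition system, then so does the whole family $\mathcal C\cup\mathcal D$.*

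Indeed, apply the Lemma to collect the members of $\mathcal C$ one at a time, do the same for $\mathcal D$, and then apply it once more.

We now prove Theorem 1 in four steps.

1\) *Passing to a multigraph.* Extend $\mathcal A_i$ by singletons to a partition $\mathcal B_i$ of $T$, for $i=1,2$. Let $\mathcal B$ be the disjoint union of $\mathcal B_1$ and $\mathcal B_2$, so that a set occurring in both is counted twice. Every independent set lies in an anticlique. Hence two terminals are adjacent in $H$ exactly when no member of $\mathcal B$ contains both.

Form a multigraph $K$ by replacing each edge $e$ of $G$ by $c(e)$ parallel edges and attaching $c(\partial\{t\})$ new leaves to each terminal $t$. All vertices of $V$ have even degree in $K$. Let $R$ be the set of leaves. For $A\in\mathcal B$ let $R_A$ be the set of leaves attached to terminals in $A$. For each $i$, the sets $R_A$, $A\in\mathcal B_i$, are disjoint and cover $R$.

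Call a trail between two leaves *good* if no $R_A$ contains both of its ends. Deleting the two end edges of a good trail and removing cycles gives a path in $\mathcal L$. Thus $k$ edge-disjoint good trails give an integer admissible multiflow of value $k$, and it suffices to find at least $v$ such trails.

Take an admissible multiflow $f$ of value $v$. Divide each positive $f(L)$ equally among the leaf-to-leaf paths of $K$ that lie over $L$. This gives weights on good paths, with sum $v$. Every edge of $K$ carries weight at most 1; for the pendant edges this holds because the paths ending at a terminal $t$ have total weight at most $c(\partial\{t\})$.

2\) *One flow problem.* Take disjoint copies $K_A$ of $K$, one for each $A\in\mathcal B$, and write $x_A$ for the copy of a vertex $x$. Each leaf $r$ lies in $R_A\cap R_B$ for exactly one pair $A\in\mathcal B_1$, $B\in\mathcal B_2$. Identify $r_A$ with $r_B$, and call the resulting vertex of degree two the *joint* $r$.

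Denote the graph obtained by $\Gamma$. Its *first half* consists of the $K_A$ with $A\in\mathcal B_1$, and its *second half* of the $K_A$ with $A\in\mathcal B_2$. The halves meet only at the joints. The leaves of $\Gamma$ are the vertices $r_A$ with $r\in R-R_A$, and all other degrees are even. Call the leaves in the first half *sources* and those in the second half *sinks*.

Consider a good path with ends $p$ and $q$, and let $p\in R_A\cap R_B$ with $A\in\mathcal B_1$, $B\in\mathcal B_2$. Then $q_A$ is a source and $q_B$ is a sink. Follow the path in $K_A$ from $q_A$ to the joint $p$, and follow it back in $K_B$ to $q_B$. This is a source–sink path in $\Gamma$. Interchanging $p$ and $q$ gives a second one, which lies in two other copies of $K$. Give both the weight of the good path.

We obtain source–sink paths of total weight $2v$, and each edge of $\Gamma$ carries weight at most 1. So a cut separating the sources from the sinks has at least $2v$ edges. By Menger's theorem, the largest number $m$ of edge-disjoint source–sink paths in $\Gamma$ satisfies $m\ge2v$.

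3\) *Choosing the leaves.* Take $m$ such paths and make their consecutive edges transitions. An even number of edges remains at each nonleaf vertex; pair them arbitrarily. This gives a transition system of $\Gamma$. Direct each of its source–sink trails toward the sink, and give each other trail either of its two directions.

Let $S\subseteq R$ be the set of joints that are passed from the first half to the second. The joints in $R-S$ are passed the other way. A source–sink trail passes forward once more than backward. Any other trail is closed or has both ends in one half, and so passes equally often each way. Therefore

$$|S|-|R-S|\ge m.$$

Fix $A\in\mathcal B$. The transitions inside $K_A$ form a transition system of $K$. Each of its open trails inherits a direction, so it starts at one leaf and finishes at another. The leaves of $S\cap R_A$ are all finishing ends if $A\in\mathcal B_1$, and all starting ends if $A\in\mathcal B_2$. In either case no two of them are linked. Thus each set $S\cap R_A$ has a proper transition system in $K$.

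4\) *Counting.* Apply the Corollary to the families $\{S\cap R_A:A\in\mathcal B_i\}$, $i=1,2$. We obtain one transition system of $K$ that is proper for all the sets $S\cap R_A$. Each of its trails with both ends in $S$ is then good. There are $|R|/2$ open trails, and at most $|R-S|$ of them have an end outside $S$. Hence the number of good trails is at least

$$\tfrac12|R|-|R-S|=\tfrac12\bigl(|S|-|R-S|\bigr)\ge\tfrac12m\ge v.$$

This proves Theorem 1. ∎

Since there cannot be more than $v$ edge-disjoint good trails, we have also shown that $m=2v$.

**3. The algorithm.** Under the hypotheses of Theorem 1, and with $\mathcal A_1,\mathcal A_2$ given, the proof constructs an integer optimum. The multiflow $f$ serves only to estimate $m$ and need not be found.

Let $N$ be the total number of vertices and edges of $K$. Then $\Gamma$ has size $O(|T|N)$ and $m\le N$, so the $m$ paths are found by augmentation in $O(|T|N^2)$ operations. The Lemma is applied fewer than $2|T|$ times. Each application increases the number of common transitions at most $N$ times, and each increase is found by tracing trails in $O(N)$ operations. The total is $O(|T|N^2)$.

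This bound depends on the sum of the capacities. It therefore does not supersede the algorithm of [6], whose number of operations is polynomial in $|V|$ alone.

**4. Construction of a minimum family.** We prove Theorem 2. For a regular family, the ends of a path in $\mathcal L$ lie in two different sets $X_A$, and the path meets both of their cuts. Thus $\sum c(\partial X_A)\ge2v$.

It remains to attain equality. Both $v$ and the minimum in Theorem 2 are continuous and positively homogeneous in $c$, so we may assume that $c$ is intrinsically even. By §2 and Menger's theorem, some vertex set $Y$ of $\Gamma$ contains all sources and no sink and has $|\partial Y|=2v$. Define sets of vertices of $K$ by

$$Z_A=\{x:x_A\notin Y\},\quad A\in\mathcal B_1;\qquad Z_A=\{x:x_A\in Y\},\quad A\in\mathcal B_2.$$

Then $Z_A\cap R\subseteq R_A$, each leaf lies in exactly one $Z_A$, and $\sum|\partial Z_A|=2v$. None of the following operations increases this sum.

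a) Delete from all the sets every vertex that lies in two or more of them. An edge with exactly one end left in a set now contributes 1. It contributed at least 1 before, since its ends did not lie in the same sets. Any other edge contributes either 0 or what it did before. The sets are now disjoint.

b) If a terminal $t$ lies in no $Z_A$ with $t\in A$, move $t$ and all its leaves into one such set. If $t$ was in no set, each pendant edge at $t$ contributes 1 less, and each other edge at $t$ at most 1 more. If $t$ was in a set $Z_C$ with $t\notin C$, the same holds with 2 in place of 1. There are equally many edges of the two kinds.

c) Delete the leaves from $K$ and from the sets. For each singleton $\{t\}$ added in step 1) of §2, merge its set into $Z_A$, where $A$ is an anticlique containing $t$.

The resulting family is regular and has $\sum c(\partial Z_A)\le2v$, which proves Theorem 2. ∎
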